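# Designing Unimodular Codes is Almost a Convex Problem When No Entry Dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unimodular quadratic program (UQP) is solved by any unimodular vector in the dominant eigenspace of its matrix. We ask when such a vector must exist and, more generally, which outputs of a linear map can be produced exactly by unimodular inputs. Let $A$ be any complex matrix whose leverage scores, or merely whose $\ell_1$ Lewis weights, are at most $\lambda$. We prove that for every $x$ with $\|x\|_\infty\le 1-C\lambda$ there is a unimodular $s$ with $As=Ax$. The constant $C$ is independent of both dimensions, and the linear dependence on $\lambda$ is optimal. Hence every convex design criterion in $As$ can be optimized over unimodular codes at the price of an amplitude back-off $C\lambda$, and an explicit class of UQPs has an exact semidefinite relaxation. Polynomial-time constructions are given under somewhat stronger hypotheses.

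**Keywords:** unimodular codes, quadratic programming, constant-envelope signals, Lewis weights, discrepancy.

## I. Introduction

Power amplifiers are most efficient at constant amplitude. Code design for radar and communications therefore leads to the problem
$$\text{UQP:}\quad \max_{s\in\Omega^n}s^HRs,$$
where $R$ is Hermitian and $\Omega$ is the unit circle. UQP is NP-hard [2], but Soltanalian and Stoica [1] identified instances that are easy. Their Theorem 2 states that a unimodular vector in the dominant eigenspace of $R$ is optimal, and their MERIT method certifies codes through a cone built on this fact. In their experiment with discrete clutter, where the eigenspace has small codimension, every run was certified.

That theorem presupposes the unimodular vector. We ask when its existence is automatic. If the eigenspace is the null space of $A\in\mathbb C^{k\times n}$, this is the case $x=0$ of the following question:
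$$\textit{For which } A \textit{ and } x \textit{ does } As=Ax \textit{ have a solution } s\in\Omega^n\,? \tag{1}$$

### A. Motivating Applications

- *Clutter rejection without SNR loss.* If the disturbance consists of white noise and $k$ scatterers, a code attains the clutter-free SNR exactly when it satisfies $k$ homogeneous linear equations.
- *Constant-envelope precoding.* Here $A$ is the channel from $n$ antennas to $k$ users. A solution of (1) delivers the symbols $Ax$ with no residual interference.
- *Phase-only pattern synthesis.* With amplitude control, maximizing gain under null and sidelobe constraints is a convex problem. A solution of (1) reproduces the designed responses using phase shifters alone.

### B. Related Work

For $k=1$, the set $A\Omega^n$ is an annulus or a disc [3], and it contains zero exactly when the polygon inequality holds. For fixed $k$ and $n\to\infty$, Mohammed and Larsson [4] obtain approximate solutions of (1). Exact null vectors have been constructed for special matrices. These include Vandermonde matrices, with $n$ exponential in $k$ [5]–[7], the matrices $[U,-I]$ with $U$ unitary [8], and incidence matrices of highly connected graphs [9]. Jiang and Yu [7] observe numerically that slightly more than $2k$ phases suffice for random channels. For general $A$, an extreme-point argument makes all but $k$ entries unimodular, but gives no control over the rest.

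Discrepancy theory provides approximate solutions with dimension-free error. Guo, Fang and Lu [10] proved the Komlós conjecture, Karingula and Lovett [11] simplified the proof, and Guillen and Kobzar [12] treated unimodular coefficients directly. The Kadison–Singer theorem [13] is the spectral counterpart. Akbas and Sra [14] derived it from [10], together with side constraints. Vector balancing in zonotopes was studied in [15]. All of these results leave a residual, whereas (1) is an exact equation.

### C. Contributions of this Work

We answer (1) in terms of one parameter $\lambda$, which measures how much a single column of $A$ can dominate.

- Equation (1) is solvable whenever $\|x\|_\infty\le1-10^5\lambda$ (Theorem 3). No structure or randomness is assumed, and there is no logarithmic factor. We know of no earlier dimension-free criterion of this kind for general matrices.
- The back-off cannot be reduced to $\lambda/4$ (Theorem 1), so its order is exactly $\lambda$.
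- A solution can be computed efficiently at back-off $O(\sqrt{\lambda\log n})$. A null vector can be computed efficiently whenever the leverage scores are below an absolute constant (Theorem 6).

The only external result used for Theorem 3 is an elementary lemma of [11], which is stated in the Appendix.

### D. Organization of the Paper

Section II defines $\lambda$ and gives the lower bounds. Section III states a signing theorem, from which Section IV derives the main result. Section V treats computation, Section VI gives examples, and Section VII concludes.

*Notation:* We write $j=\sqrt{-1}$, $\odot$ for the entrywise product, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. For $a\in\mathbb C^k$, the vector $\widehat a\in\mathbb R^{2k}$ stacks its real and imaginary parts, so that $\widehat y^{\,T}\widehat a=\Re(y^Ha)$. *Signs* are elements of $\{-1,1\}$.

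## II. Some Properties of Spread Matrices

### A. Basic Properties

We call $A\in\mathbb C^{k\times n}$ **$\lambda$-spread** if, for some invertible $T$, the columns of $TA$ can be written as $w_iu_i$ with
$$0<w_i\le\lambda,\qquad \|u_i\|_2\le1,\qquad \sum_{i=1}^n w_iu_iu_i^H\succeq I. \tag{2}$$
Multiplying by the inverse square root of the sum in (2) does not lengthen any $u_i$, and $T$ does not affect (1). We may therefore assume that $T=I$ and that the sum equals $I$. We do so whenever we use (2) as a hypothesis.

There are two standard ways to obtain (2) for a matrix of full row rank with nonzero columns $a_i$.

- Let $\mu=\max_i a_i^H(AA^H)^{-1}a_i$ be the largest *leverage score*. Then $A$ is $\mu$-spread, with $T=\sqrt\mu\,(AA^H)^{-1/2}$ and $w_i=\mu$.
- There is always a representation with unit vectors $u_i$ and equality in the sum [18]. Its weights are the $\ell_1$ *Lewis weights*, which can be computed by a fixed-point iteration [19].

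For a single row $a$, the Lewis weights are $|a_i|/\|a\|_1$, and a unimodular null vector exists if and only if they are all at most $1/2$. They can be far smaller than the largest leverage score. The row $(1,N^{-1/2},\dots,N^{-1/2})$ of length $N+1$ has $\mu=1/2$ but is $N^{-1/2}$-spread.

The effect of small phase changes on $Az$ is described by
$$t_i(z)=\widehat{jz_iu_i},\qquad \Gamma(z)=\sum_iw_i\,t_i(z)t_i(z)^T.$$
For $y\in\mathbb C^k$ we have
$$\widehat y^{\,T}\Gamma(z)\widehat y=\sum_iw_i\big(\Im(z_i\,y^Hu_i)\big)^2,\qquad \sum_iw_i|y^Hu_i|^2=\|y\|_2^2. \tag{3}$$
Let $g(z)$ be the square root of the smallest eigenvalue of $\Gamma(z)$. By (3) and the triangle inequality,
$$|g(z)-g(z')|\le\|z-z'\|_\infty. \tag{4}$$

### B. Analytical Counterexamples

**Theorem 1.**

1. *For every integer $N\ge1$ and $\lambda=\sqrt3/N$, there are a $\lambda$-spread matrix $A$ and a vector $x$ with $\|x\|_\infty=1-\lambda/4$ for which (1) has no solution.*
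2. *There is a $\tfrac12$-spread matrix with no unimodular null vector.*

*Proof:* The constructions are in Appendix A. ∎

The polygon inequality is no substitute for (2), even when every combination of rows satisfies it with large slack. Let $A$ be complex Gaussian with $k=3n/4$. With high probability, every vector $v$ in its row space satisfies $\|v\|_\infty\le O(n^{-1/2})\|v\|_1$, by Kashin's theorem [20]. Yet the pairs $(A,s)$ with $s\in\Omega^n$ and $As=0$ form a manifold of real dimension $2kn-2k+n<2kn$. Thus almost surely there is no unimodular null vector.

## III. Simultaneous Signing

A *normalized system* in $\mathbb R^d$ is a finite family $(w_l,u_l)$ with $w_l>0$, $\|u_l\|_2\le1$ and $\sum_lw_lu_lu_l^T=I$.

**Theorem 2.** *Let $(w_l,u_l)$ be a normalized system in $\mathbb R^d$, and let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $\kappa$, where $\kappa>0$. Let $(b_i^+)_{i\le n}$ and $(b_i^-)_{i\le n}$ be families of real vectors, each satisfying $\sum_ib_ib_i^T\preceq I$ and $\|b_i\|_2^2\le\nu$, where $0<\nu\le1$. Then there are signs $\epsilon_i$ and a real vector $y$ such that*
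$$\sum_i\epsilon_iv_i=\sum_lw_ly_lu_l,\qquad \|y\|_\infty\le40\kappa, \tag{5}$$
$$\sum_i\epsilon_ib_i^+b_i^{+T}\succeq-75\sqrt\nu\,I,\qquad \sum_i\epsilon_ib_i^-b_i^{-T}\preceq75\sqrt\nu\,I. \tag{6}$$

*Proof:* The proof is in Appendix B. ∎

When only (5) is needed, we take $b_i^\pm=0$. Bounds of the type (6) are due to [13], [14], and we include a short derivation so that they can be combined with (5). For (5) we extend the cosine-squared density of [16], [10] from cubes to zonotopes. The extension uses an infimal convolution of the kind found in Barthe's reverse Brascamp–Lieb inequality [17].

We will also use (5) in complex form. By (3), the $2n$ pairs $(w_i,\widehat{u_i})$ and $(w_i,\widehat{ju_i})$ associated with a $\lambda$-spread matrix form a normalized system. Given $\xi\in\mathbb C^n$, take $v_i=\widehat{\xi_iw_iu_i}$. Then (5) provides $\Delta\in\mathbb C^n$ with
$$A(\epsilon\odot\xi)=A\Delta,\qquad \|\Delta\|_\infty\le40\sqrt2\,\lambda\|\xi\|_\infty. \tag{7}$$

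## IV. Results on the Set $A\Omega^n$

The convex hull of $A\Omega^n$ is $\{Ax:\|x\|_\infty\le1\}$. Our main result says that $A\Omega^n$ fills this hull except for a thin outer shell.

**Theorem 3.** *Let $A$ be $\lambda$-spread with $\lambda\le10^{-5}$. For every $x\in\mathbb C^n$ with*
$$\|x\|_\infty\le1-10^5\lambda,$$
*there is an $s\in\Omega^n$ such that $As=Ax$. In particular, $A$ has a unimodular null vector.*

The proof has two stages. Theorem 4 moves $x$ close to a point of $\Omega^n$ at which $\Gamma$ is large enough. Theorem 5 then closes the remaining gap by tangential steps in the null space of $A$. Such a step increases every modulus to second order, and we control all of these increases at once.

**Theorem 4.** *Under the assumptions of Theorem 3, there are $\omega\in\Omega^n$ and $z\in\mathbb C^n$ such that $Az=Ax$ and*
$$\|z-(1-300\lambda)\omega\|_\infty\le100\lambda,\qquad \Gamma(\omega)\succeq25000\lambda\, I. \tag{8}$$

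*Proof:* Put $\delta=10^5\lambda\le1$ and $r=1-300\lambda$. Choose $\varphi\in(0,\pi/4]$ with $\sin^2\varphi=\delta/2$. Then
$$r\cos\varphi\ge(1-\delta/2)^2\ge\|x\|_\infty.$$
For each $i$ we can therefore choose $\xi_i\in\mathbb C$ with $\Re(\bar x_i\xi_i)=0$ and $|x_i\pm\xi_i|=r\cos\varphi$. Clearly $|\xi_i|\le1$. Apply (7), and write $x+\epsilon\odot\xi=(r\cos\varphi)\zeta$ with $\zeta\in\Omega^n$. This gives
$$A\big((r\cos\varphi)\zeta-\Delta\big)=Ax,\qquad\|\Delta\|_\infty\le57\lambda. \tag{9}$$

Next we rotate each $\zeta_i$ by $\varphi$ or $-\varphi$. For every $c\in\mathbb C$,
$$\tfrac12\big[(\Im (e^{j\varphi}c))^2+(\Im (e^{-j\varphi}c))^2\big]=\cos^2\!\varphi\,(\Im c)^2+\sin^2\!\varphi\,(\Re c)^2\ge\tfrac\delta2|c|^2.$$
By (3), it follows that
$$\bar\Gamma:=\tfrac12\big[\Gamma(e^{j\varphi}\zeta)+\Gamma(e^{-j\varphi}\zeta)\big]\succeq\tfrac\delta2I.$$
Define
$$b_i^\pm=\sqrt{w_i/2}\;\bar\Gamma^{-1/2}\,t_i(e^{\pm j\varphi}\zeta).$$
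Then $\sum_i(b_i^+b_i^{+T}+b_i^-b_i^{-T})=I$ and $\|b_i^\pm\|_2^2\le\lambda/\delta=10^{-5}$.

Apply Theorem 2, in the form (7), with these two families and with $\xi'=(jr\sin\varphi)\zeta$. Since $\|\xi'\|_\infty\le1/\sqrt2$, we obtain signs $\epsilon_i'$ satisfying (6) and a vector $\Delta'$ with
$$A(\epsilon'\odot\xi')=A\Delta',\qquad\|\Delta'\|_\infty\le40\lambda. \tag{10}$$

Set $\omega_i=\zeta_ie^{j\epsilon_i'\varphi}$, so that $r\omega=(r\cos\varphi)\zeta+\epsilon'\odot\xi'$. By (9) and (10), the vector $z=r\omega-\Delta-\Delta'$ satisfies $Az=Ax$ and the first inequality in (8). Finally, (6) gives
$$\bar\Gamma^{-1/2}\Gamma(\omega)\bar\Gamma^{-1/2}=\sum_i\big[(1+\epsilon_i')b_i^+b_i^{+T}+(1-\epsilon_i')b_i^-b_i^{-T}\big]\succeq\big(1-150\sqrt{10^{-5}}\big)I\succeq\tfrac12I.$$
Hence $\Gamma(\omega)\succeq(\delta/4)I=25000\lambda I$. ∎

**Theorem 5.** *Let $A$ be $\lambda$-spread with $\lambda\le10^{-5}$, and let $\omega\in\Omega^n$ and $z\in\mathbb C^n$ satisfy (8). Then $As=Az$ for some $s\in\Omega^n$.*

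*Proof:* Put $\eta_m=200\lambda\cdot4^{-m}$ and $z^{(0)}=z$. We construct vectors $z^{(m)}$ with $Az^{(m)}=Az$ and
$$\eta_m\le1-|z_i^{(m)}|^2\le4\eta_m\quad\text{for all } i, \tag{11}$$
such that consecutive vectors satisfy
$$\|z^{(m+1)}-z^{(m)}\|_\infty\le2\sqrt{\eta_m}. \tag{12}$$
By (8), $200\lambda\le1-|z_i|\le400\lambda$. Thus (11) holds for $m=0$.

Suppose that $z^{(0)},\dots,z^{(m)}$ have been constructed. Write $\eta=\eta_m$ and $\zeta_i=z_i^{(m)}/|z_i^{(m)}|$. Summing (12) gives
$$\|z^{(m)}-\omega\|_\infty\le400\lambda+4\sqrt{200\lambda}\le58\sqrt\lambda.$$
Since $\zeta_i$ is the point of $\Omega$ nearest to $z_i^{(m)}$, we have $\|\zeta-\omega\|_\infty\le116\sqrt\lambda$. By (4) and (8), $g(\zeta)\ge(158-116)\sqrt\lambda$. Therefore
$$\Gamma(\zeta)\succeq\beta I,\qquad\beta:=1600\lambda.$$
It follows that
$$\tilde w_i=w_i/\beta,\qquad\tilde u_i=\sqrt\beta\;\Gamma(\zeta)^{-1/2}t_i(\zeta)$$
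is a normalized system with $\tilde w_i\le1/1600$.

The desired length of the step in entry $i$ is
$$\tau_i=\big(1-|z_i^{(m)}|^2-\eta/2\big)^{1/2}\le\sqrt{3.5\,\eta}.$$
Apply (5) to the system $(\tilde w_i,\tilde u_i)$ and the vectors $v_i=\tau_i\tilde w_i\tilde u_i$, whose norms are at most $\sqrt\eta/800$. We obtain real numbers $\theta_i=\epsilon_i\tau_i-y_i$ with
$$\sum_i\tilde w_i\theta_i\tilde u_i=0,\qquad \|y\|_\infty\le\sqrt\eta/16. \tag{13}$$
The equality in (13) says that $A(j\zeta\odot\theta)=0$. Define
$$z^{(m+1)}=z^{(m)}+j\zeta\odot\theta.$$
Then $Az^{(m+1)}=Az$. Also $|\theta_i|\le(\sqrt{3.5}+\tfrac1{16})\sqrt\eta<2\sqrt\eta$, which proves (12).

In each entry the step is perpendicular to $z_i^{(m)}$, so
$$1-|z_i^{(m+1)}|^2=\eta/2+\tau_i^2-\theta_i^2.$$
Moreover, $|\tau_i^2-\theta_i^2|\le|y_i|(\tau_i+|\theta_i|)\le\eta/4$. The left side therefore lies in $[\eta/4,3\eta/4]$, which proves (11) for $m+1$.

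By (12) the sequence converges. Its limit $s$ satisfies $As=Az$, and it is unimodular by (11). ∎

Theorems 4 and 5 together prove Theorem 3.

Even the case $x=0$ contains the complex Komlós bound of [12], with a larger constant. Let $V$ have columns of norm at most one, and append $10^5$ copies of $I$. The resulting matrix is $10^{-5}$-spread, with $T=10^{-5}I$ and $w_i=10^{-5}$. A unimodular null vector of this matrix yields a unimodular $s$ with $\|Vs\|_\infty\le10^5$.

## V. Computing the Code

Table I summarizes the construction. Its only nonconstructive ingredient is the choice of signs.

**Table I. Construction of the unimodular code**

| Step | Operation |
|---|---|
| 0 | Bring $A$ to the form (2), with equality. |
| 1 | Choose signs that move every entry of $x$ to modulus $r\cos\varphi$, as in (9). |
| 2 | Choose rotations by $\pm\varphi$ satisfying (6) and (10), and form $z^{(0)}$. |
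| 3 | Find $\theta$ as in (13), update $z\leftarrow z+j\zeta\odot\theta$, and repeat. |

By (12), $\|z^{(m)}-s\|_\infty\le4\sqrt{\eta_m}<2^{-m}$. In the next theorem, we count real arithmetic operations, comparisons and square roots.

**Theorem 6.** *An exact solution of (1) can be approximated to entrywise accuracy $2^{-m}$, for $m\ge1$, as follows.*

1. *Suppose that a representation (2) with weights at most $\lambda_0$ is given, and that $\|x\|_\infty\le1-10^5\sqrt{\lambda_0\ln(16n)}$. Then Table I, run with random signs, takes $O(mnk^2)$ expected operations.*
2. *There is an absolute constant $c>0$ such that, if $x=0$ and all leverage scores of $A$ are at most $c$, a deterministic algorithm takes time polynomial in $n$ and $m$.*

*Proof:* The proof is in Appendix C. ∎

## VI. Design Examples

**Theorem 7.** *Let $A$ be $\lambda$-spread, and suppose that $\delta=10^5\lambda\le1$.*

1. *For every function $f:\mathbb C^k\to\mathbb R\cup\{+\infty\}$,*
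$$\inf_{\|x\|_\infty\le1}f(Ax)\ \le\ \inf_{s\in\Omega^n}f(As)\ \le\ \inf_{\|x\|_\infty\le1-\delta}f(Ax).$$
2. *If $R=D-A^HA$ with $D$ real and diagonal, then UQP and its semidefinite relaxation both have the value $\operatorname{tr}D$.*

*Proof:* Part 1 follows directly from Theorem 3. For part 2, every $S\succeq0$ with unit diagonal satisfies $\operatorname{tr}(RS)\le\operatorname{tr}D$. Equality holds at $S=ss^H$ when $s$ is a unimodular null vector of $A$. ∎

For convex $f$, both outer problems in part 1 are convex programs. In part 2, $s$ is a dominant eigenvector of $-A^HA$, and $D$ belongs to the cone $\mathcal C(V_s)$ of [1]. Thus $R$ has an exact MERIT decomposition, with guarantee $\gamma=1$.

Theorem 3 also answers the opening question. The hypothesis of [1, Theorem 2] holds whenever the orthogonal projector onto the dominant eigenspace has all diagonal entries at least $1-10^{-5}$. Indeed, these entries are one minus the leverage scores of a full-row-rank matrix with that null space.

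- *Case 1: Resolved scatterers.* Let $M=\sigma_0^2I+\sum_{l=1}^k\sigma_l^2p_lp_l^H$, where $p_l=(e^{j2\pi f_lt})_{t=0}^{n-1}$. Assume that the $f_l$ are at least $2/n$ apart modulo one, and let $A$ have rows $p_l^H$. For frequencies separated by $\Delta_f$, the eigenvalues of $AA^H$ lie within $1/\Delta_f$ of $n$ [23]. Hence $AA^H\succeq(n/2)I$, and the leverage scores are at most $2k/n$. If $k\le n/(2\cdot10^5)$, then $\max_{s\in\Omega^n}s^HM^{-1}s=n/\sigma_0^2$. A number of scatterers proportional to $n$ thus costs no SNR, whatever their powers.

- *Case 2: Arbitrary array geometry.* Let the rows of $A$ be $k$ unit-modulus steering vectors with $AA^H\succeq\chi nI$. Put $\delta=10^5k/(\chi n)$, and suppose that $\delta\le1$. Any $k$ responses achievable with amplitude control are achievable with phases alone after scaling by $1-\delta$. All nulls and all ratios between these responses are preserved exactly.

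- *Case 3: Rayleigh fading.* For i.i.d. complex Gaussian $A$, each leverage score has the $\mathrm{Beta}(k,n-k)$ distribution. Their maximum is $O((k+\log n)/n)$ with high probability. Once $n$ is a large enough multiple of $k+\log n$, interference-free constant-envelope precoding therefore needs a back-off of only this order relative to peak-limited precoding. This holds for all symbol vectors simultaneously.

## VII. Concluding Remarks

We have studied which outputs of a linear map can be produced exactly by unimodular codes. The findings are as follows.

- For $\lambda$-spread matrices, the worst-case cost of replacing a peak constraint by a constant-modulus constraint is an amplitude factor $1-\Theta(\lambda)$ as $\lambda\to0$, uniformly in both dimensions.
- This gives a checkable condition under which the eigenspace criterion of [1] applies and semidefinite relaxation is exact.

Two limitations remain. First, the constant $10^5$ has not been optimized, and it is too large to cover the code lengths simulated in [1]. Theorem 1 shows only that any valid constant exceeds $2$. Second, at the optimal back-off we prove existence only. An efficient version of Theorem 2 would make Theorem 3 algorithmic over its whole range.

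## Appendix

### A. Proof of Theorem 1

For part 1, take disjoint index sets $B_0,B_1,B_2$ of size $N$ and one further index $*$. Define
$$(Az)_l=\sum_{i\in B_l}z_i+e^{j2\pi l/3}z_*,\qquad l=0,1,2.$$
With $T=I/N$, the block columns have weight $1/N$ and already contribute $I$ to the sum in (2). The last column has weight $\sqrt3/N$. Thus $A$ is $\lambda$-spread.

Let $x_*=0$, and let all other entries of $x$ equal $1-\lambda/4$. For any unimodular $s$, some $l$ has $\Re(e^{j2\pi l/3}s_*)\le-1/2$. For this $l$,
$$\Re(As)_l\le N-\tfrac12<N-\tfrac{\sqrt3}4=(Ax)_l.$$

For part 2, let $B$ be the $4\times2$ matrix with rows $(1,0)$ and $(1,\sqrt2e^{j2\pi l/3})/\sqrt3$, for $l=0,1,2$. Its rows have unit norm and $B^HB=2I$. A $2\times4$ matrix whose null space is the range of $B$ therefore has all leverage scores equal to $1/2$.

Suppose that $Bv$ is unimodular. Then $|v_1|=1$. The three numbers $\Re(\bar v_1v_2e^{j2\pi l/3})$ are equal and sum to zero, so $v_2=0$. The last three entries of $Bv$ then have modulus $1/\sqrt3$, a contradiction. ∎

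### B. Proof of Theorem 2

We use the following result.

> **[11, Lemma 1.4].** Let $P$ be a finitely supported probability distribution on a Euclidean space, with mean $\bar y$. Suppose that, for each $i$, the total variation distance between $P$ and its translate by $6h_i$ is at most $1/3$. Then there are signs such that $\bar y+\sum_i\epsilon_ih_i$ lies in the convex hull of the support of $P$.

*1) A version for densities.* For a $C^1$ probability density $\rho$, let
$$\mathcal I(\rho,h)=\int_{\rho>0}\frac{(h^T\nabla\rho)^2}{\rho}.$$
Suppose that $\rho$ has mean $\bar y$ and vanishes outside a closed convex set $K$. We claim that
$$\max_i\mathcal I(\rho,h_i)<\tfrac1{81}\quad\Longrightarrow\quad\bar y+\sum_i\epsilon_ih_i\in K\ \text{ for some signs.} \tag{14}$$

The total variation distance for the shift $6h_i$ is at most $3\int|h_i^T\nabla\rho|\le3\sqrt{\mathcal I(\rho,h_i)}<1/3$. This strict inequality survives conditioning $\rho$ on a large ball and replacing the $h_i$ by nearby rational vectors. Now round to a fine grid containing those vectors. Rounding commutes with the shifts and does not increase total variation, so the quoted lemma applies.

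These operations change the mean and the $h_i$ arbitrarily little, and they keep the support arbitrarily close to $K$. Since $K$ is closed and convex and there are finitely many signings, (14) follows.

*2) A density on the zonotope.* Consider the bounded open convex set
$$U=\Big\{\sum_lw_ly_lu_l:\ \|y\|_\infty<1\Big\}.$$
We construct an even $C^1$ density $\rho_0$, supported in $U$, with
$$\mathcal I(\rho_0,h)\le10\|h\|_2^2\quad\text{for all } h. \tag{15}$$

On $(-1,1)$, put $\psi(y)=-2\ln\cos(\pi y/2)$. Then $\psi'$ maps $(-1,1)$ onto $\mathbb R$, and $\psi''=(\pi^2+\psi'^2)/2$. For $v\in U$, define
$$\Psi(v)=\min\Big\{\sum_lw_l\psi(y_l):\ \sum_lw_ly_lu_l=v\Big\}.$$
The objective is strictly convex and has compact sublevel sets in the open cube. Hence the minimizer exists and is unique. Moreover, $\Psi$ is even and nonnegative, and its sublevel sets are compact subsets of $U$.

The minimizer is characterized by $\psi'(y_l)=u_l^Tt$ for a unique multiplier $t\in\mathbb R^d$. The map $t\mapsto v$ is therefore a smooth bijection onto $U$, with Jacobian
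$$H=\sum_l\frac{w_l}{\psi''(y_l)}u_lu_l^T\succ0.$$
It follows that $\Psi$ is smooth, $\nabla\Psi=t$ and $\nabla^2\Psi=H^{-1}$. The matrix
$$\sum_lw_l\begin{pmatrix}\psi''(y_l)&1\\1&1/\psi''(y_l)\end{pmatrix}\otimes u_lu_l^T$$
is positive semidefinite and has off-diagonal blocks $I$. Taking its Schur complement gives
$$\nabla^2\Psi\preceq\sum_lw_l\psi''(y_l)u_lu_l^T=\frac12\sum_lw_l\big(\pi^2+(u_l^T\nabla\Psi)^2\big)u_lu_l^T. \tag{16}$$

For $q\ge4$, let $\phi=\max(1-\Psi/q,0)$ on $U$ and $\phi=0$ elsewhere. Put $N=\int\phi^q$, $N'=\int\phi^{q-1}$ and $\rho_0=\phi^q/N$. Then $\mathcal I(\rho_0,h)=h^TFh$, where
$$F=\frac1N\int\phi^{q-2}\,\nabla\Psi\,\nabla\Psi^T.$$
The field $\phi^{q-1}\nabla\Psi$ is $C^1$ and has compact support. Integrating by parts, and then using (16), $\phi\le1$ and $\|u_l\|_2\le1$, we get
$$\frac{q-1}qF=\frac1N\int\phi^{q-1}\nabla^2\Psi\preceq\frac12\Big(\pi^2\frac{N'}N+\|F\|\Big)I,$$
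where $\|F\|$ is the spectral norm. Thus $(1-2/q)\|F\|\le\pi^2N'/N$. As $q\to\infty$, both $N$ and $N'$ tend to $\int_Ue^{-\Psi}>0$. Since $\pi^2<10$, a large $q$ gives (15).

*3) A density for one spectral inequality.* Let $(b_i)$ be either of the two families. For $y\in\mathbb R^n$, put
$$X(y)=\sum_iy_ib_ib_i^T,\qquad W=aI-X(y),\qquad a=\sigma\sqrt{2\nu},\qquad\sigma=26.$$
Let $\rho$ be proportional to $e^{-\|y\|_2^2/(2\sigma^2)}(\det W)^2$ where $W\succ0$, and zero elsewhere. This density is $C^1$. Write $G=W^{-1}$ and $g_i=b_i^TGb_i$. All expectations below are under $\rho$. They are finite because $(\det W)G$ is a polynomial in $y$.

We have $\partial_i\det W=-g_i\det W$ and $\partial_i(Gb_i)=g_iGb_i$. Hence $(\det W)Gb_i$ does not depend on $y_i$. With the other coordinates fixed, the set of $y_i$ for which $W\succ0$ is empty, all of $\mathbb R$, or a left half-line. The integral of $y_ie^{-y_i^2/(2\sigma^2)}$ over any such set is nonpositive. Therefore, for every unit vector $u$,
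$$\mathbb E\big[y_i(u^TGb_i)^2\big]\le0.$$
Using $G=GWG$, we obtain
$$\mathbb E[u^TGu]=a\,\mathbb E\|Gu\|_2^2-\sum_i\mathbb E\big[y_i(u^TGb_i)^2\big]\ge a\,\mathbb E\big[(u^TGu)^2\big].$$
By Cauchy–Schwarz, $\mathbb E[(u^TGu)^2]\le a^{-2}$. In particular, $\mathbb E[g_i^2]\le\nu^2/a^2$.

Now $\partial_i\ln\rho=-y_i/\sigma^2-2g_i$ and $\partial_ig_i=g_i^2$. Both $\rho$ and $\partial_i\rho$ vanish at the ends of each coordinate section of the support. Integration by parts therefore gives
$$\bar y_i=-2\sigma^2\,\mathbb E[g_i]\in[-a,0],\qquad\mathcal I(\rho,e_i)=\sigma^{-2}+2\,\mathbb E[g_i^2]\le2\sigma^{-2}.$$
The density is supported in $K=\{y:X(y)\preceq aI\}$. Since $\sum_ib_ib_i^T\preceq I$,
$$\bar y+h\in K\quad\Longrightarrow\quad X(h)\preceq aI-X(\bar y)\preceq2aI\preceq75\sqrt\nu\,I. \tag{17}$$

*4) Combining the densities.* Let $\rho_+$ and $\rho_-$ be the densities of part 3 for the two families. Apply (14) to the product $\rho_0\otimes\rho_+\otimes\rho_-$, with directions
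$$h_i=\big(v_i/(40\kappa),\,-e_i,\,e_i\big).$$
The logarithmic derivatives of the three factors are independent and have mean zero, so $\mathcal I$ is additive. For each $h_i$ it is at most
$$\frac{10}{40^2}+\frac4{26^2}<\frac1{81}.$$
The first component of (14) gives $\sum_i\epsilon_iv_i\in40\kappa\overline U$, which is (5). By (17), the other two components give (6). ∎

### C. Proof of Theorem 6

In both parts we take $y_l=u_l^T\sum_i\epsilon_iv_i$, which satisfies the equality in (5) for any signs. Inverse square roots of matrices may be replaced throughout by inverse Cholesky factors.

*Part 1.* Put $L=\ln(16n)$ and $\lambda=\sqrt{\lambda_0L}$. The hypothesis forces $\lambda\le10^{-5}$, and hence $\lambda_0\le\lambda$. Run Table I with this $\lambda$ and with independent uniform signs. If $\sum_iv_iv_i^T\preceq\alpha I$, Hoeffding's inequality and a union bound over at most $2n$ indices give $\|y\|_\infty\le\sqrt{2\alpha L}$ with probability at least $3/4$.

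In Steps 1 and 2 we may take $\alpha=\lambda_0$. Then $\|\Delta\|_\infty$ and $\|\Delta'\|_\infty$ are at most $2\lambda$, which suffices for (9) and (10). In Step 3 we may take $\alpha=4\eta\lambda_0/\beta$. Then $\|y\|_\infty^2\le\eta\lambda/200$, which suffices for (13).

In Step 2 we also have $\|b_i^\pm\|_2^2\le\nu_0:=\lambda_0/(10^5\lambda)$. For symmetric $d\times d$ matrices $H_i$ with $\sum_iH_i^2\preceq\nu_0I$, the largest eigenvalue of $\sum_i\epsilon_iH_i$ exceeds $t$ with probability at most $de^{-t^2/(2\nu_0)}$ [24]. Take $d=2k\le2n$ and $t=\sqrt{2\nu_0L}<75\sqrt{10^{-5}}$. Both inequalities in (6), with $\nu=10^{-5}$, then hold with probability at least $3/4$.

Thus each attempt at any step succeeds with probability at least $1/2$. An attempt can be performed and checked in $O(nk^2)$ operations, and we repeat it until it succeeds.

*Part 2.* We use two deterministic polynomial-time algorithms, in which $K_0$ is an absolute constant.

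- For real vectors of Euclidean norm at most one, [21] finds a signed sum whose entries are at most $K_0$ in modulus.
- For rational vectors with $\sum_ib_ib_i^T\preceq I$ and $\|b_i\|_2^2\le\nu$, [22] finds signs with $\|\sum_i\epsilon_ib_ib_i^T\|\le K_0\sqrt\nu$. Real inputs can first be rounded, at the cost of enlarging $K_0$.

If a normalized system has all weights equal to $w$, the vector $(u_l^Tv_i)_l$ has norm $\|v_i\|_2/\sqrt w$. The first algorithm then achieves
$$\|y\|_\infty\le K_0\kappa/\sqrt w. \tag{18}$$

Use the representation with $w_i=\mu\le c$, and fix $\lambda=10^{-5}$ and $r=1-300\lambda$. Apply the second algorithm to $b_i=\sqrt\mu\,\widehat{ju_i}$, and let $X=\sum_i\epsilon_ib_ib_i^T$. Set $\zeta_i=1$ if $\epsilon_i=1$, and $\zeta_i=j$ otherwise. If $J$ is the real matrix of multiplication by $j$, then
$$\Gamma(\zeta)=\tfrac12\big(I+X-JXJ^T\big)\succeq\big(\tfrac12-K_0\sqrt\mu\big)I.$$

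Next apply (18) in the setting of (7), with $\xi=r\zeta$. This gives $\omega=\epsilon'\odot\zeta$ and $\Delta$ with $A(r\omega-\Delta)=0$ and $\|\Delta\|_\infty\le K_0\sqrt{2\mu}$. Since $\Gamma(\omega)=\Gamma(\zeta)$, the vectors $\omega$ and $z=r\omega-\Delta$ satisfy (8) when $c$ is small enough.

In Step 3 all weights equal $\mu/\beta$, so (18) gives $\|y\|_\infty\le2K_0\sqrt{\eta\mu/\beta}$. For small enough $c$, this implies (13) at every iteration. ∎
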